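\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf A Correction and a Short Convergence Proof for
Accelerated Distributed Optimization with Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the accelerated distributed algorithm of Qiu, Qian,
Lin, and Shamash for strongly convex problems with equality and
inequality couplings. Their main theorem bounds the optimality and
feasibility errors after $N$ iterations by $O(1/N^2)+O(1/N)$. We show
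that the theorem is false as stated: the worst-case errors of their
output have exact order $1/\sqrt N$. We then prove the asserted rates,
with corrected constants, by changing the local problem that each agent
solves after the last iteration. The assumptions, the parameters and,
apart from two misprints, the iteration are unchanged. The proof adds
three elementary inequalities. It needs neither the differentiability of
the dual function nor an error estimate for the consensus multiplier.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a coupling-constraint problem (CCP), the agents of a network have
private costs and decisions, but must jointly meet constraints to which
all of them contribute. Economic dispatch is the standard example
\cite{yang}. There, the power balance is an affine equality and an
emission cap is a convex inequality.

Several distributed methods allow nonlinear couplings. Augmented
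Lagrangian Tracking converges asymptotically \cite{falsone}, the
subgradient method of \cite{liu} has a non-ergodic $O(1/\sqrt N)$ rate,
and the primal--dual method of \cite{wu} has an ergodic $O(1/N)$ rate.
For strongly convex costs, Qiu, Qian, Lin, and Shamash \cite{qiu} apply
an accelerated method of multipliers to the consensus form of the dual
problem, and return the minimizer of the Lagrangian at the final dual
estimate. Their Theorem~1 asserts that both errors of this output are
$O(1/N^2)+O(1/N)$.

The purpose of this work is a simpler proof of that theorem. The literal
statement cannot be proved, because it is false, and a change of constant
factors does not repair it. We establish the following instead.
\begin{enumerate}
\item If the final local minimization uses an augmented Lagrangian, then
both asserted rates hold, with no further assumption or communication and
without averaging primal iterates (Theorem~\ref{thm:main}).
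\item For the original output, both errors are $O(1/\sqrt N)$
(Proposition~\ref{prop:old}), and two agents with scalar decisions
suffice to attain this order (Proposition~\ref{prop:example}).
\end{enumerate}

The closest earlier analysis is that of Ouyang, Chen, Lan, and Pasiliao
\cite[Lemma~2.3]{ouyang}, whose accelerated linearized ADMM contains the
dual iteration as a special case. Both \cite{ouyang} and \cite{qiu} start
from the descent inequality for a smooth objective and track the
distances of the iterate and the multiplier from comparison points. For
the CCP, this route also requires a proof that the dual function is
smooth, and a passage from dual to primal errors. The argument of
\cite{qiu} fails in that passage. We work with the primal Lagrangian
throughout, which removes both tasks, and we write the multiplier in
closed form, which removes its distance term.

The individual devices are known. Our treatment of the local minimization
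is the optimistic follow-the-leader argument by which Wang and Abernethy
\cite{wang} explain Nesterov's acceleration. Malitsky \cite{malitsky}
eliminates the multiplier of the primal--dual hybrid gradient method by
writing it as a running sum. Weighted averages of Lagrangian minimizers
appear in \cite{nesterov}, and error bounds obtained from a smoothed gap
appear in \cite{trandinh}. Local augmented Lagrangian problems are solved
at every iteration in \cite{falsone}. The square-root loss in bounds for
an unaveraged Lagrangian minimizer is familiar from centralized dual
methods \cite{necoara,lu}. Our contribution is to combine these devices
into a short proof of the corrected theorem and to show that a correction
is necessary.

Section~\ref{sec:problem} states the problem, and
Section~\ref{sec:algorithm} describes the iteration and its outputs. The
upper bounds are proved in Section~\ref{sec:analysis}. The counterexample
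is in Section~\ref{sec:example}, followed by conclusions in
Section~\ref{sec:conclusion}.

\textbf{Notation}: Vector norms are Euclidean and matrix norms are
spectral. We write $P_S$ for the projection onto a closed convex set $S$,
$[\cdot]_+$ for the componentwise positive part, $1_n$ for the vector of
$n$ ones, and $\otimes$ for the Kronecker product. For $W\succeq0$, we
let $\|y\|_W^2=\ip{Wy}{y}$, and denote the pseudoinverse by $W^\dagger$
and the least positive eigenvalue by $\lambda_2(W)$. The index $i$ refers
to agents. Other indices of the variables refer to iterations, so that
$y_{i,k}$ is the $i$th block of the iterate $y_k$.

\section{Problem Formulation}\label{sec:problem}

Consider $n\ge2$ agents on a connected undirected graph with positive
edge weights and Laplacian $H$. The CCP is
\begin{align}\label{eq:ccp}
\min_{x\in X}\ & f(x)=\sum_{i=1}^n f_i(x_i),\\
\text{s.t.}\ & \sum_{i=1}^n(B_ix_i-b_i)=0,\qquad
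\sum_{i=1}^n h_i(x_i)\le0,\notag
\end{align}
where $X=\prod_iX_i$, $X_i\subseteq\mathbb R^p$,
$B_i\in\mathbb R^{d\times p}$, $b_i\in\mathbb R^d$, and
$h_i:\mathbb R^p\to\mathbb R^m$. The feasibility error of $x\in X$ is
\[
\nu(x)=\Big\|\sum_{i=1}^n(B_ix_i-b_i)\Big\|
+\Big\|\Big[\sum_{i=1}^nh_i(x_i)\Big]_+\Big\|.
\]
We adopt the assumptions of \cite{qiu}.

\begin{assumption}\label{ass:convex}
Every $f_i$ is proper and $\mu_f$-strongly convex. Every $h_i$ has convex
components and is $l_h$-Lipschitz on $X_i$. Here $\mu_f,l_h>0$.
\end{assumption}

\begin{assumption}\label{ass:slater}
Every $X_i$ is convex and compact. Some point in the relative interior of
$X$ satisfies the equality constraint and satisfies the inequality
constraint strictly.
\end{assumption}

As is implicit in \cite{qiu}, each $f_i$ is taken to be lower
semicontinuous and finite somewhere on $X_i$, so that the local
minimizers exist. The Slater condition serves only to provide an optimal
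primal--dual pair (see \cite[Theorem~28.2]{rockafellar} for $f$ finite on
$X$). The theorem of \cite{qiu} is stated in terms of such a pair, and
our proofs apply whenever one exists.

\section{Algorithm Development}\label{sec:algorithm}

In this section, we record the one property of the Lagrangian that the
analysis needs. We then state the iteration and the modified output.

\subsection{Dual Problem}

Let $c_i(x_i)=(B_ix_i-b_i,\,h_i(x_i))\in\mathbb R^{d+m}$. Let $c(x)$ be
the stack of these $n$ vectors and $C(x)$ their sum. Put
$Y=\mathbb R^d\times\mathbb R_+^m$, $\mathcal Y=Y^n$, and
$W=H\otimes I_{d+m}$. The null space of $W$ consists of the vectors
$1_n\otimes z$. For $y\in\mathcal Y$, define
\[
L(x,y)=f(x)+\ip{y}{c(x)},\quad x(y)=\argmin_{x\in X}L(x,y).
\]
The dual problem is to minimize $G(y)=-L(x(y),y)$ over $y\in\mathcal Y$
subject to $Wy=0$. An optimal pair consists of a feasible point $x^*$ and
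a vector $y^*=1_n\otimes z^*$, $z^*\in Y$, such that
\begin{equation}\label{eq:saddle}
L(x,y^*)=f(x)+\ip{z^*}{C(x)}\ge f(x^*),\quad x\in X.
\end{equation}
Feasibility gives $L(x^*,y^*)\le f(x^*)$, and hence $x^*=x(y^*)$. To
match \cite{qiu}, we write $\nabla G(y)$ for $-c(x(y))$, but we never use
that this vector is a gradient. The constant $l_g$ is that of \cite{qiu},
maximized over the agents:
\[
l_g=\max_i\frac1{\mu_f}
\sqrt{2(\|B_i\|^2+l_h^2)\max\{\|B_i\|^2,l_h^2\}}.
\]

\begin{proposition}\label{prop:growth}
For all $x\in X$ and $y\in\mathcal Y$,
\[
L(x,y)\ge L(x(y),y)+\frac1{2l_g}\|c(x)-c(x(y))\|^2.
\]
\end{proposition}
\begin{proof}
Since $L(\cdot,y)$ is $\mu_f$-strongly convex, its value at $x$ exceeds
its minimum over $X$ by at least $\frac{\mu_f}2\|x-x(y)\|^2$. The squared
Lipschitz constant of $c$ on $X$ is at most
$\max_i(\|B_i\|^2+l_h^2)\le\mu_fl_g$.
\end{proof}

\subsection{Accelerated Distributed Algorithm}

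Fix $N\ge1$ and $\rho>0$, and let $M=2l_g+\rho N\|W\|$. The parameters of
\cite{qiu} are
\begin{equation}\label{eq:parameters}
\alpha_k=\frac2{k+1},\quad\theta_k=\frac{\rho N}k,\quad
\beta_k=\frac{\rho k}N,\quad\eta_k=\frac Mk.
\end{equation}
Starting from $\hat y_1=y_1\in\mathcal Y$ and $\lambda_1=0$, the
iteration for $k=1,\dots,N$ is
\begin{subequations}\label{eq:iteration}
\begin{align}
\tilde y_k&=(1-\alpha_k)\hat y_k+\alpha_ky_k,\label{eq:tilde}\\
x_k&=x(\tilde y_k),\qquad q_k=\lambda_k-\theta_kWy_k,\\
y_{k+1}&=P_{\mathcal Y}\big(y_k+(c(x_k)+q_k)/\eta_k\big),
\label{eq:step}\\
\hat y_{k+1}&=(1-\alpha_k)\hat y_k+\alpha_ky_{k+1},\label{eq:hat}\\
\lambda_{k+1}&=\lambda_k-\beta_kWy_{k+1}.\label{eq:lambda}
\end{align}
\end{subequations}

\begin{remark}\label{rem:misprints}
We have resolved two inconsistencies in \cite{qiu}. The sign of
$\theta_kWy_k$ is the one produced by the minimization in
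\cite[(11a)]{qiu}, although the projection formulas there print the
opposite sign. Also, \eqref{eq:lambda} agrees with \cite[(12d)]{qiu} and
the proof there, although the pseudocode has $Wy_k$. Neither choice
affects our counterexample.
\end{remark}

The output in \cite{qiu} is $x^\circ=x(\hat y_{N+1})$. To define ours,
let $A_k=k(k+1)/2$ and
\[
w=\frac1{A_N}\sum_{k=1}^Nkq_k,\quad
\sigma=\frac M{2A_N}=\frac{2l_g}{N(N+1)}+\frac{\rho\|W\|}{N+1}.
\]
We return the minimizer $x_{N+1}$ over $X$ of the strongly convex
function
\begin{equation}\label{eq:Phi}
\Phi(x)=\max_{y\in\mathcal Y}
\big\{L(x,y)+\ip wy-\sigma\|y-y_1\|^2\big\}.
\end{equation}
This function is separable across the agents. Maximizing one coordinate
at a time gives $\max_{z\in Y}\{2\ip vz-\|z\|^2\}=\|P_Y(v)\|^2$. Thus
$x_{i,N+1}$ solves the local augmented Lagrangian problem
\begin{equation}\label{eq:recovery}
\min_{x_i\in X_i}\ f_i(x_i)+\sigma\Big\|P_Y\Big(y_{i,1}
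+\frac{c_i(x_i)+w_i}{2\sigma}\Big)\Big\|^2.
\end{equation}
Algorithm~\ref{alg:main} lists the steps of each agent.

\begin{algorithm}[ht]
\caption{The Iteration of \cite{qiu} with a Modified Output}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Agent $i$ chooses $\hat y_{i,1}=y_{i,1}\in Y$, sets
$\lambda_{i,1}=w_i=0$, and shares $y_{i,1}$ with its neighbors.
\FOR{$k=1,\dots,N$}
\STATE Agent $i$ computes its blocks of \eqref{eq:tilde}--\eqref{eq:hat}
and adds $kq_{i,k}/A_N$ to $w_i$.
\STATE Agent $i$ shares $y_{i,k+1}$ with its neighbors and computes its
block of \eqref{eq:lambda}.
\ENDFOR
\STATE Agent $i$ returns the solution $x_{i,N+1}$ of \eqref{eq:recovery}.
\end{algorithmic}
\end{algorithm}

The output $x_{N+1}$ is non-ergodic in the same sense as $x^\circ$. Each
solves one local problem per agent, and each depends on a weighted
average of dual quantities, namely $w$ or $\hat y_{N+1}$.

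\section{Convergence Analysis}\label{sec:analysis}

In this section, we prove the corrected theorem and then deduce a bound
for $x^\circ$ from the same inequalities. Throughout,
\[
\tau=\frac{\|\nabla G(y^*)\|_{W^\dagger}^2}{\rho(N+1)}.
\]

\subsection{Convergence Rate}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, and let
$\|\nabla G(y^*)\|\le\xi$. With the parameters \eqref{eq:parameters}, the
output of Algorithm~\ref{alg:main} satisfies
\begin{gather}
\nu(x_{N+1})\le\varepsilon_{\rm c},\label{eq:feasibility}\\
-\|y^*\|\varepsilon_{\rm c}\le f(x_{N+1})-f(x^*)
\le\sigma\|y_1\|^2+\tau,\label{eq:optimality}
\end{gather}
where
\begin{align*}
\varepsilon_{\rm c}={}&\Big(\frac{2l_g}{N(N+1)}+\frac{\rho\|W\|}{N+1}\Big)
\big(\|y_1-y^*\|+\sqrt{2n}\big)^2\\
&+\frac{\xi^2}{\rho(N+1)\lambda_2(W)}.
\end{align*}
The same bounds hold for $\hat x=A_N^{-1}\sum_{k=1}^Nkx_k$.
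\end{theorem}

\begin{proof}
Let $\Delta_k=y_{k+1}-y_k$ and $s_k=\sum_{j=1}^kjy_{j+1}$, with $s_0=0$.
Since $\alpha_k=k/A_k$, unrolling \eqref{eq:iteration} gives
\begin{equation}\label{eq:closed}
\begin{gathered}
A_k\hat y_{k+1}=s_k,\qquad A_k\tilde y_k=s_k-k\Delta_k,\\
\lambda_k=-\tfrac\rho NWs_{k-1}.
\end{gathered}
\end{equation}
In particular, $q_k$ and $w$ lie in the range of $W$. Define $\phi_0=0$
and
\[
\phi_k(x)=\sum_{j=1}^kjL(x,y_{j+1})=A_kf(x)+\ip{s_k}{c(x)},
\]
and let $\phi_k^*=\min_X\phi_k$. Fix $y\in\mathcal Y$ and $1\le k\le N$.

\emph{Local minimization.} By \eqref{eq:closed},
$\phi_k(x)=A_kL(x,\tilde y_k)+k\ip{\Delta_k}{c(x)}$. For $x\in X$ and
$r=\|c(x)-c(x_k)\|$, Proposition~\ref{prop:growth} and $k^2\le2A_k$ give
\[
\phi_k(x_k)-\phi_k(x)\le k\|\Delta_k\|r-\frac{A_k}{2l_g}r^2
\le l_g\|\Delta_k\|^2.
\]
Since $kL(x_k,y_{k+1})=\phi_k(x_k)-\phi_{k-1}(x_k)$, it follows that
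\begin{equation}\label{eq:one}
kL(x_k,y_{k+1})\le\phi_k^*-\phi_{k-1}^*+l_g\|\Delta_k\|^2.
\end{equation}

\emph{Projection.} The optimality condition of \eqref{eq:step} gives
\begin{align}\label{eq:two}
&k\ip{c(x_k)+q_k}{y-y_{k+1}}\le M\ip{\Delta_k}{y-y_{k+1}}\notag\\
&\quad=\tfrac M2\big(\|y-y_k\|^2-\|y-y_{k+1}\|^2-\|\Delta_k\|^2\big).
\end{align}

\emph{Network term.} By \eqref{eq:closed},
$kq_k=-\frac{\rho k}NWs_{k-1}-\rho NWy_k$. Expanding squares and using
$k\le N$, we obtain
\begin{align}\label{eq:three}
&k\ip{q_k}{y_{k+1}}\notag\\
&=\tfrac\rho{2N}\big(\|s_{k-1}\|_W^2-\|s_k\|_W^2
+k^2\|y_{k+1}\|_W^2\big)\notag\\
&\quad+\tfrac{\rho N}2\big(\|\Delta_k\|_W^2-\|y_k\|_W^2
-\|y_{k+1}\|_W^2\big)\notag\\
&\le\tfrac\rho{2N}\big(\|s_{k-1}\|_W^2-\|s_k\|_W^2\big)
+\tfrac{\rho N\|W\|}2\|\Delta_k\|^2.
\end{align}

Now add \eqref{eq:one}--\eqref{eq:three}. The terms in $\|\Delta_k\|^2$
cancel by the definition of $M$, and the other terms on the right
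telescope. Hence
\begin{align}\label{eq:sum}
&\sum_{j=1}^kj\big(L(x_j,y)+\ip{q_j}y\big)
+\tfrac M2\|y-y_{k+1}\|^2\notag\\
&\qquad\le\phi_k^*-\tfrac\rho{2N}\|s_k\|_W^2+\tfrac M2\|y-y_1\|^2.
\end{align}
To bound the right-hand side, write $s_k=1_n\otimes\bar s+W^\dagger Ws_k$,
where $\bar s\in Y$ is the mean of the blocks of $s_k$. As $x^*$ is
feasible, $\ip{\bar s}{C(x^*)}\le0$, so
$\ip{s_k}{c(x^*)}\le\|s_k\|_W\|c(x^*)\|_{W^\dagger}$. By Young's
inequality and $\frac N{2\rho}\|c(x^*)\|_{W^\dagger}^2=A_N\tau$,
\begin{equation}\label{eq:compare}
\phi_k(x^*)-\tfrac\rho{2N}\|s_k\|_W^2\le A_kf(x^*)+A_N\tau.
\end{equation}
Take $k=N$ in \eqref{eq:sum} and \eqref{eq:compare}, use
$\phi_N^*\le\phi_N(x^*)$ and the convexity of $L(\cdot,y)$, and divide by
$A_N$. Since $y\in\mathcal Y$ is arbitrary,
\[
\Phi(x_{N+1})\le\Phi(\hat x)\le f(x^*)+\tau.
\]

Let $x$ be $x_{N+1}$ or $\hat x$. For $y=1_n\otimes z$ with $z\in Y$, we
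have $\ip wy=0$, and so \eqref{eq:Phi} yields
\begin{equation}\label{eq:gap}
f(x)-f(x^*)+\ip z{C(x)}\le\sigma\|1_n\otimes z-y_1\|^2+\tau.
\end{equation}
The choice $z=0$ gives the upper bound in \eqref{eq:optimality}. Next,
normalize each of the two residual vectors in the definition of $\nu(x)$,
leaving a zero residual as it is, and stack the results into $u\in Y$.
Then $\|u\|\le\sqrt2$ and $\ip u{C(x)}=\nu(x)$. With $z=z^*+u$,
\eqref{eq:gap} and \eqref{eq:saddle} give
\[
\nu(x)\le\sigma\big(\|y_1-y^*\|+\sqrt{2n}\big)^2+\tau
\le\varepsilon_{\rm c}.
\]
Finally, \eqref{eq:saddle} and $z^*\in Y$ give
$f(x^*)-f(x)\le\ip{z^*}{C(x)}\le\|y^*\|\nu(x)$.
\end{proof}

Compared with the feasibility bound in \cite{qiu},
$\varepsilon_{\rm c}$ has $\|y_1-y^*\|+\sqrt{2n}$ in place of
$\|y_1-y^*\|$, and $\xi^2$ in place of $1$. All three bounds are
$O(1/N^2)+O(1/N)$, and $l_g$ enters only the $O(1/N^2)$ terms.
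Remark~\ref{rem:constants} shows that the original constant cannot be
kept.

\subsection{Rate of the Original Output}

\begin{proposition}\label{prop:old}
In the setting of Theorem~\ref{thm:main}, let
$\varepsilon=\sigma\|y_1-y^*\|^2+\tau$. Then
\begin{align*}
\nu(x^\circ)&\le2\sqrt{nl_g\varepsilon},\\
|f(x^\circ)-f(x^*)|&\le\big(\|y^*\|+\sqrt{\varepsilon/\sigma}\big)
\sqrt{2l_g\varepsilon}.
\end{align*}
For fixed $\rho$, both bounds are $O(1/\sqrt N)$.
\end{proposition}
\begin{proof}
Take $y=y^*$ in \eqref{eq:sum}. By \eqref{eq:saddle}, the sum on the left
is at least $A_kf(x^*)$. Apply Proposition~\ref{prop:growth} to
$\phi_k=A_kL(\cdot,\hat y_{k+1})$ at $x^*$, and use \eqref{eq:compare},
to get
\[
\tfrac{A_k}{2l_g}\|c(x(\hat y_{k+1}))-c(x^*)\|^2
+\tfrac M2\|y_{k+1}-y^*\|^2\le A_N\varepsilon
\]
for $1\le k\le N$. Thus $g=c(x^*)-c(x^\circ)$ has norm at most
$\sqrt{2l_g\varepsilon}$. Moreover, every $y_{k+1}$, and hence
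$\hat y_{N+1}$, lies within $\sqrt{\varepsilon/\sigma}$ of $y^*$.
Feasibility of $x^*$ gives $\nu(x^\circ)\le\sqrt{2n}\|g\|$. Since
$x^*=x(y^*)$ and $x^\circ=x(\hat y_{N+1})$,
\[
\ip{y^*}g\le f(x^\circ)-f(x^*)\le\ip{\hat y_{N+1}}g.
\]
This proves both bounds. Finally, $\varepsilon=O(1/N)$ and
$\sigma\ge\rho\|W\|/(N+1)$, so $\varepsilon/\sigma$ is bounded in $N$.
\end{proof}

\section{A Counterexample}\label{sec:example}

In our notation, \cite[Theorem~1]{qiu} asserts that
\begin{subequations}\label{eq:claim}
\begin{gather}
\nu(x^\circ)\le\varepsilon^\circ:=\sigma\|y_1-y^*\|^2
+\frac1{\rho(N+1)\lambda_2(W)},\label{eq:claimA}\\
f(x^\circ)-f(x^*)\le\|y^*\|\varepsilon^\circ
+\frac{(\|\nabla G(y^*)\|+\varepsilon^\circ)\varepsilon^\circ}{l_g},
\label{eq:claimB}\\
f(x^*)-f(x^\circ)\le\sigma\|y_1-y^*\|^2+\tau
+\|y^*\|\varepsilon^\circ.\label{eq:claimC}
\end{gather}
\end{subequations}
We refute all three inequalities. In the example, the dual iterates
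gather speed on an affine piece of $G$ and overshoot its minimizer
shortly before the run ends. Such Huber-type functions are standard in
worst-case analysis \cite{drori}. The related slow decay of the final
gradient of Nesterov's method was observed numerically in \cite{taylor},
and an analogous square-root lower bound for averaged ADMM iterates is
given in \cite{chen}.

Let $J\ge80$ be an integer, let $a\in\{-1,1\}$, and set
\[
N=4J^2,\qquad K=N-J,\qquad\gamma=(N+4)/N^2\le2/N.
\]
Join two agents by an edge of weight $1/2$, so that
$\|W\|=\lambda_2(W)=1$. Take $p=d=m=1$ and, for both agents,
\begin{gather*}
f_i(x_i)=\tfrac12x_i^2+ax_i,\qquad X_i=[-\gamma,1],\\
B_i=-1,\qquad b_i=0,\qquad h_i\equiv-1.
\end{gather*}
Both assumptions hold, with $\mu_f=l_h=1$ and the Slater point $0$.
Choose $\rho=1$. Then $l_g=2$, $M=N+4$, $x^*=0$, $z^*=(a,0)$,
$\|y^*\|=\|\nabla G(y^*)\|=\sqrt2$, and $\tau=0$. Start both agents at
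$y_{i,1}=(a+e_1,0)$, where
\[
e_1=-\gamma-\frac{(K+2)(3K+1)}{12N^2}.
\]
Since $|e_1|\le\gamma+1/4\le1/2$, we have $\|y_1-y^*\|^2\le1/2$. Together
with $\sigma\le2/N$, this gives $\varepsilon^\circ<2/N$. Hence each
right-hand side in \eqref{eq:claim} is less than $5/N$.

\begin{proposition}\label{prop:example}
For this instance,
\[
\nu(x^\circ)\ge\frac1{16\sqrt N},\qquad
a\big(f(x^\circ)-f(x^*)\big)\ge\frac1{32\sqrt N}.
\]
Both quantities are at least $5/N$. Thus \eqref{eq:claimA} fails,
\eqref{eq:claimB} fails for $a=1$, and \eqref{eq:claimC} fails for
$a=-1$.
\end{proposition}
\begin{proof}
By symmetry, $Wy_k=\lambda_k=q_k=0$ for all $k$, under any of the
readings in Remark~\ref{rem:misprints}. The inequality multipliers remain
zero. Denote the equality multipliers in $y_{i,k}$, $\tilde y_{i,k}$, and
$\hat y_{i,k}$ by $a+e_k$, $a+\tilde e_k$, and $a+\hat e_k$. Then
$x_{i,k}=P_{[-\gamma,1]}(\tilde e_k)$. With $r_k=x_{i,k}+\gamma$,
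\[
e_{k+1}=e_k+\tfrac kM(\gamma-r_k),\qquad
0\le r_k\le[\tilde e_k+\gamma]_+.
\]
Dropping the $r_k$ produces the increasing sequence
$v_{k+1}=e_1+A_k/N^2$, $k\ge0$, which satisfies
\begin{equation}\label{eq:lag}
v_{k+1}-e_{k+1}=\frac1M\sum_{j=1}^kjr_j\ge0.
\end{equation}
Its weighted averages are
\[
\hat v_{k+1}=\frac1{A_k}\sum_{j=1}^kjv_{j+1}
=e_1+\frac{(k+2)(3k+1)}{12N^2}.
\]
They increase with $k$. By the choice of $e_1$, we have
$\hat v_{K+1}=-\gamma$ and
\[
R:=\hat v_{N+1}+\gamma=\frac{J(3N+3K+7)}{12N^2}
\ge\frac J{4N}=\frac1{8\sqrt N}.
\]
Furthermore,
$A_k\tilde e_k=\sum_{j<k}je_{j+1}+ke_k\le A_k\hat v_{k+1}$. Therefore
$r_k=0$ for $k\le K$, and $r_k\le R$ for $K<k\le N$.

It follows that the difference \eqref{eq:lag} vanishes for $k\le K$ and
is at most $JNR/M\le JR$ for the remaining $J$ indices. In the final
average, these indices have total weight at most $JN/A_N\le2J/N$. Hence
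$\hat v_{N+1}-\hat e_{N+1}\le2J^2R/N=R/2$. As $\sqrt N\ge160$,
\[
\hat e_{N+1}\ge\frac R2-\gamma\ge\frac1{16\sqrt N}-\frac2N
\ge\frac1{32\sqrt N}\ge\frac5N.
\]
Both agents return $t=\min\{\hat e_{N+1},1\}$. Consequently,
$\nu(x^\circ)=2t$ and $a(f(x^\circ)-f(x^*))=2t+at^2\ge t$.
\end{proof}

The sets $X_i$ and the starting point depend on $N$, but $n$, $l_g$,
$\rho$, $W$, $y^*$, and $\nabla G(y^*)$ do not, and $\|y_1-y^*\|\le1$.
The order in Proposition~\ref{prop:old} is therefore exact in the worst
case over instances with these data. We claim no asymptotic lower bound
for a single fixed instance.

The example also locates the error in \cite{qiu}. Identity (21b) there
requires the comparison multiplier $\lambda$ to lie in the range of $W$.
Inequality (25) then uses a multiple of $\hat y_{N+1}-y^*$, which in our
example is a nonzero vector in the null space of $W$.

\begin{remark}\label{rem:constants}
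The bound $\varepsilon^\circ$ is not valid for $\hat x$ or $x_{N+1}$
either, because it does not respect a change of units. For $\kappa\ge1$,
multiply $B_i$, $b_i$, $h_i$, and $l_h$ by $\kappa$, divide $y_1$ by
$\kappa$, and multiply $\rho$ by $\kappa^2$. Then $y_k$ and $y^*$ scale
by $1/\kappa$, $q_k$ and $w$ by $\kappa$, and $l_g$, $M$, and $\sigma$ by
$\kappa^2$. The points $x^\circ$, $\hat x$, and $x_{N+1}$ do not move.
Their feasibility errors are multiplied by $\kappa$, while
$\varepsilon^\circ$ does not increase. Any infeasible output thus
violates the bound for large $\kappa$. For instance, modify the example
by taking $N=1$, $X_i=[-1,1]$, and $e_1=1$. The three points then have
blocks $4/5$, $1$, and $5/6$, respectively, and all are infeasible.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The output proposed in \cite{qiu} has worst-case optimality and
feasibility errors of order $1/\sqrt N$, so the main theorem there does
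not hold as stated. Its $O(1/N^2)+O(1/N)$ rates do hold, under the same
assumptions and parameters, when each agent finishes with one augmented
Lagrangian problem. The proof consists of one inequality each for the
local minimization, the projection, and the network term, and the
prescribed step size makes their error terms cancel.

\end{document}
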